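# Perfect Cancellation Is Not Tied to One Budget: Euler Can Sample a Multivariate Gaussian Exactly at Every Large NFE

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent construction gives a fixed approximate score for which Euler is closer to the target than Heun at equal numbers of score evaluations (NFE), by a relative margin that tends to zero. We show that the margin can be total. For every centered nondegenerate Gaussian target in dimension at least two, we construct one smooth linear VP score, with arbitrarily small integrated squared error, for which uniform-step Euler outputs exactly the target law at every sufficiently large budget $M$. The trajectory errors of Euler and Heun still have exact orders one and two, and Heun's $W_2$ error has exact order $M^{-2}$.

For regular non-Gaussian targets we prove a counterpart for finitely many smooth features. A sequence converging to the target's feature means is eventually the Euler output of one smooth score if and only if it has an asymptotic expansion in $1/M$. Population FID and KID in smooth features can therefore vanish at all large budgets for Euler and stay positive for Heun.

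Two lower bounds limit the construction. A nonvanishing relative $W_2$ advantage for Euler is impossible in dimension one when Euler has exact order one. It is also impossible for scores uniformly $C^1$-close to that of a nonstandard centered Gaussian. Our scores are constructed rather than trained, and the budget threshold is not explicit.

## 1 Introduction

A deterministic diffusion sampler integrates a probability-flow ODE whose field contains an approximate score (Song et al., 2021). A solver can be judged by its trajectory error $D(M)$ against the continuous learned flow, or by the distance from its output law $P^M$ to the target $P^\star$.

Anonymous (2026) shows that these criteria can rank Euler (E) and Heun (H) oppositely, through two one-dimensional constructions. In Theorem 1 of that paper the field is fixed and Euler wins at every large even budget, but the ratio of target errors tends to one. In its Proposition 9 Euler's target error is zero, but at a single budget, for which the field has been tuned.

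We ask whether one field can have both strengths. This imposes infinitely many exact equations on one smooth function, and the equations are coupled because every open time interval meets all sufficiently fine grids. For Gaussian targets in dimension at least two, they can be solved:

$$
\boxed{\;D_{\rm E}\asymp M^{-1},\qquad D_{\rm H}\asymp M^{-2},\qquad W_2(P^M_{\rm E},P^\star)=0,\qquad W_2(P^M_{\rm H},P^\star)\asymp M^{-2}\;}\tag{1}
$$

for all large $M$. Each result below concerns a score that is infinitely differentiable on the closed time interval and independent of the budget.

- **Exact sampling at ordinary numerical orders.** Equation 1 holds for every centered nondegenerate Gaussian with $d\ge2$, with arbitrarily small integrated score error (Theorem 1).
- **A characterization of Euler's feature curves.** For a regular target and finitely many smooth features, the classical asymptotic expansion is the only constraint on how Euler's feature means approach the target's at large budgets (Theorem 2, Corollary 3).
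- **Lower bounds.** Theorem 1 fails for $d=1$. For nonstandard Gaussians, its integrated score error cannot be replaced by uniform $C^1$ error (Proposition 4).

All proofs are in the appendices.

## 2 Related Work and Scope

**Reversed solver rankings.** The closest work is Anonymous (2026), whose setting and NFE accounting we adopt. Pierret & Galerne (2025) and Salajegheh & Mudur (2026) also describe settings in which a lower-order method wins. Jiao et al. (2025) prove a first-order trajectory lower bound for DDIM and study cancellation between signed defects.

Table 1: Ways in which Euler can be favored or exact.

| Construction | Budgets served by one field | Euler's target error | Heun's target error |
|---|---|---|---|
| Anonymous (2026), Thm. 1, Prop. 2 | all large even $M$ | positive limit | same limit |
| Anonymous (2026), Prop. 9 | one | zero | positive |
| Perfectly straight flow (Liu et al., 2023) | all, with $D_{\rm E}=D_{\rm H}=0$ | zero | zero |
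| Theorem 1 here (Gaussian, $d\ge2$) | all large $M$ | zero | $\asymp M^{-2}$ |

**Discretization error in distribution.** Hurault et al. (2026) compute leading signed weak errors and cancel or reduce them through sampler parameters. Obzherin & Khrulkov (2026a;b) study finite-step error at the level of densities and under marginal-preserving changes of velocity. ENCORE (2026) calibrates a sampler to match feature means. Zhou (2026) shows that small integrated score error does not ensure Wasserstein convergence. We claim no novelty for the observation that a trajectory defect can be invisible in law. Our contribution is exact cancellation at all large budgets, including the part of the error that is smaller than every power of $1/M$.

**Classical tools.** The expansion of the global error is due to Gragg (1965); see also Hairer et al. (1993, §II.8). Theorem 2 is a converse to it. Lyness (1970) recovers Fourier coefficients from quadrature remainders by Möbius inversion, and we use that linear inversion as an approximate inverse for the nonlinear problem. Our adjustment of endpoint derivatives follows the idea of Borel's lemma. Our passage to infinite smoothness follows the Mittag-Leffler approximation scheme.

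## 3 Setup: One Field, Infinitely Many Grids

### 3.1 VP probability flow

Fix $\beta,T>0$. Let $p_t$ be the law at time $t$ of $dX_t=-\beta X_t\,dt+\sqrt{2\beta}\,dW_t$ with $X_0\sim P^\star$ on $\mathbb R^d$, and let $s^\star_t=\nabla\log p_t$. In the clock $u=1-t/T$, a score $\hat s$ defines

$$
y'=f(u,y),\qquad f(u,x)=\beta T\,[x+\hat s_{T(1-u)}(x)],\qquad y(0)=Z\sim p_T .
$$

Let $\mathcal F$ be the class of smooth fields on $[0,1]\times\mathbb R^d$ with bounded $\nabla_xf$ and with every derivative polynomially bounded in $x$. A score is *admissible* if its field lies in $\mathcal F$. Its integrated error is

$$
\mathcal L(\hat s)=\int_0^T\mathbb E_{p_t}|\hat s_t-s_t^\star|^2\,dt .
$$

A target is *regular* if it has a smooth positive density, finite moments of all orders, and an admissible exact score. Examples are nondegenerate Gaussians convolved with compactly supported laws, including finite mixtures with a shared covariance.

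### 3.2 Equal NFE and feature curves

At budget $M$, Euler takes $M$ equal steps and Heun takes $M/2$. Statements about Heun refer to even $M$. We write $D_{\rm E},D_{\rm H}$ for the $L^2$ distances from the numerical endpoints to $y(1)$ under the same $Z$, and $P_\theta$ for the law of $y(1)$.

A *feature map* is a smooth $\psi:\mathbb R^d\to\mathbb R^n$ with polynomially bounded derivatives. Put $P\psi=\int\psi\,dP$. A sequence $(\gamma_M)$ is *expandable* if there are coefficients $\gamma^{[j]}$ such that, for every $k$,

$$
\gamma_M=\sum_{j\le k}\gamma^{[j]}M^{-j}+O(M^{-k-1}).
$$

The series need not converge.

## 4 Perfect Cancellation at All Large Budgets and Its Limits

### 4.1 A fixed smooth score with an exact Euler sampler

**Theorem 1 (Exact sampling at normal orders).** *Let $d\ge2$, $P^\star=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $\varepsilon>0$. There are a smooth path $(S_t)_{t\in[0,T]}$ of symmetric positive definite matrices and an integer $M_0$ such that $\hat s_t(x)=-S_tx$ has $\mathcal L(\hat s)<\varepsilon$ and satisfies Equation 1 for $M\ge M_0$.*

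*More generally, let $\Sigma_M=\Sigma+O(M^{-2})$ be any expandable sequence of symmetric matrices. The identity $P_{\rm E}^M=P^\star$ can be replaced by $P^M_{\rm E}=\mathcal N(0,\Sigma_M)$, with the other conclusions unchanged.*

For example, take $\Sigma_M=\Sigma$ for prime $M$ and $\Sigma_M=(1+e^{-M})\Sigma$ otherwise. Among large budgets, Euler is then exact precisely at the primes.

Exactness at infinitely many budgets forces $P_\theta=P^\star$. Heun's numerical advantage in Theorem 1 is therefore necessarily pathwise. In whitened coordinates, the exact Euler sampler differs from the continuous flow by a rotation of size $\asymp1/M$.

### 4.2 Regular targets and finitely many features

**Theorem 2 (Realizable feature curves).** *Let $P^\star$ be regular, with $d\ge1$. Let $\psi$ be a feature map with $1,\psi_1,\dots,\psi_n$ linearly independent, and let $\gamma_M\to P^\star\psi$. An admissible score satisfying*

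$$
P^M_{\rm E}\psi=\gamma_M\qquad\text{for all sufficiently large }M
$$

*exists if and only if $(\gamma_M)$ is expandable. In that case, for every $\varepsilon>0$, it can be chosen to be a gradient field with*

$$
\mathcal L(\hat s)<\varepsilon,\qquad D_{\rm E}\asymp M^{-1},\qquad D_{\rm H}\asymp M^{-2},\qquad |P^M_{\rm H}\psi_1-P^\star\psi_1|\asymp M^{-2}.
$$

**Corollary 3 (FID and KID).** *Let $P^\star$ be regular. Compute population FID (Heusel et al., 2017) and cubic-kernel KID (Bińkowski et al., 2018) in a nonconstant feature map $\Psi$. There is an admissible gradient score, with arbitrarily small $\mathcal L$ and exact trajectory orders one and two, for which at all large budgets both metrics equal zero for Euler and are at least $cM^{-4}$ for Heun, with $c>0$.*

### 4.3 Two lower bounds

**Proposition 4 (When the advantage must vanish).** *Let $\hat s$ be admissible and suppose that one of the following holds.*

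1. *$d=1$, $P^\star$ is regular, and $D_{\rm E}\asymp M^{-1}$.*
2. *$P^\star=\mathcal N(0,\Sigma)$ with $0\prec\Sigma\ne I$, and $\sup_t|\hat s_t(0)|+\sup_{t,x}\|\nabla\hat s_t-\nabla s^\star_t\|\le\delta$, where $\delta=\delta(\Sigma,\beta,T)>0$ is sufficiently small.*

*Then $\liminf_M M\,W_2(P^M_{\rm E},P^\star)>0$, and $W_2(P^M_{\rm H},P^\star)/W_2(P^M_{\rm E},P^\star)$ converges to $0$ or to $1$.*

### 4.4 Why one field can serve every large budget

For the equation $y'=a(u)$, Euler is a Riemann sum. Its error consists of endpoint terms in powers of $1/M$ and a remainder governed by Fourier modes at multiples of $M$. Möbius inversion prescribes the remainder.

Two difficulties remain. First, the endpoint terms contain none of the powers $M^{-3},M^{-5},\dots$. In a nontrivial flow, however, Euler weights the two endpoints differently at relative order $1/M$. The two $k$th endpoint derivatives, for odd $k$, then control orders $k+1$ and $k+2$ together.

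Second, the problem is nonlinear, so correcting one budget generally disturbs every power of $1/M$. We first solve all the equations with a field of class $H^3$ in time. We then show that a nondegenerate $H^k$ solution can be approximated by $H^{k+2}$ solutions with the same threshold $M_0$. The limit is smooth.

## 5 Limitations and Conclusion

These are existence results for uniform grids. We do not show that training produces such scores, that exactness survives perturbation, or that $M_0$ is of practical size. For non-Gaussian targets we match finitely many smooth population statistics, and we leave exactness of the full law open.

Within this scope, the equal-NFE reversal reaches its extreme form. Smoothness, small score-matching error and correct numerical orders together imply no positive lower bound on Euler's target error.

## References

Anonymous. Target fidelity is not numerical fidelity: Signed bias–discretization alignment at equal NFE. Submission to ICLR 2027, 2026.

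M. Bińkowski, D. Sutherland, M. Arbel, and A. Gretton. Demystifying MMD GANs. *ICLR*, 2018.

ENCORE: Training-free few-step diffusion sampling with terminal moment correction. arXiv:2612.47778, 2026.

W. Gragg. On extrapolation algorithms for ordinary initial value problems. *SIAM J. Numer. Anal.*, 2, 1965.

E. Hairer, S. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 1993.

M. Heusel, H. Ramsauer, T. Unterthiner, B. Nessler, and S. Hochreiter. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*, 2017.

S. Hurault, T. Moreau, and G. Peyré. Geometry-aware discretization error of diffusion models. arXiv:2605.08392, 2026.

Y. Jiao, N. Li, C. Cai, and G. Li. Are first-order diffusion samplers really slower? A fast forward-value approach. arXiv:2512.24927, 2025.

X. Liu, C. Gong, and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.

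J. Lyness. The calculation of Fourier coefficients by the Möbius inversion of the Poisson summation formula. I. *Math. Comp.*, 24:101–135, 1970.

E. Obzherin and V. Khrulkov. Density-level backward error for low-NFE generative flows. arXiv:2610.29475, 2026a.

E. Obzherin and V. Khrulkov. Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026b.

E. Pierret and B. Galerne. Diffusion models for Gaussian distributions: Exact solutions and Wasserstein errors. *ICML*, 2025.

F. Salajegheh and S. Mudur. When higher order hurts: Pre-asymptotic order collapse in generative ODE sampling. *ECCV*, 2026.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

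## A Euler's Expansion for Sobolev Controls

Fix $\bar f,V_1,\dots,V_m\in\mathcal F$ and a feature map $\psi$. For a *control* $a:[0,1]\to\mathbb R^m$, put $f_a=\bar f+Va$, where $Va=\sum_ia_iV_i$. Let $X_\nu$ be the Euler iterates at $u_\nu=\nu h$, with $h=1/M$, and put $F_M(a)=\mathbb E\psi(X_M)$. Write $\|\cdot\|_k$ for the norm of $H^k=H^k([0,1])$.

We estimate at a fixed initial point $z$. All constants are polynomially bounded in $z$, because $\nabla f_a$ is bounded and the other derivatives enter only as forcing in linear equations. We may therefore integrate over $Z$ and differentiate in $a$ under the expectation.

### A.1 Formal coefficients

Let the formal series $y=\sum_jh^jy_j$ solve $y(u+h)-y(u)=hf_a(u,y(u))$ with $y(0)=z$. Write

$$
f_a(u,y)=\sum_jh^j\varphi_j,\qquad \mathbb E\psi(y(1))=\sum_jh^jc_j(a),\qquad \frac{x}{e^x-1}=\sum_ib_ix^i .
$$

Thus $b_0=1$, $b_1=-\frac12$ and $b_2=\frac1{12}$. For odd $k\ge1$ we have $b_{k+1}\ne0$ and $b_{k+2}=0$. Comparing powers of $h$ gives the two equivalent recursions

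$$
\sum_{j\le l}\frac{y_j^{(l+1-j)}}{(l+1-j)!}=\varphi_l,\qquad\qquad y_j'=\sum_{i\le j}b_i\,\varphi_{j-i}^{(i)}. \tag{2}
$$

Here $y_0$ is the continuous flow. Put $A=\nabla f_a(u,y_0)$, let $J(u)$ be its propagator from time $u$ to time $1$, and define

$$
K(u)=\mathbb E\big[\nabla\psi(y_0(1))\,J(u)\,V(u,y_0(u))\big]\in\mathbb R^{n\times m}.
$$

Then $Dc_0(a)v=\int_0^1Kv$. For $j\ge1$ we have $\varphi_j=Ay_j+N_j$, where $N_j$ is a smooth function of $(u,a,y_0,\dots,y_{j-1})$.

Let $a\in H^k$ with $k\ge1$. Induction in Equation 2 gives $y_j\in H^{k+1-j}$ for $j\le k$, $\varphi_0\in H^k$, and $\varphi_j\in H^{k+1-j}$ for $1\le j\le k$. All depend smoothly on $a$. Moreover,

$$
y_j^{(k+1-j)}=b_jVa^{(k)}+\eta_j,\qquad \eta_j\in H^1, \tag{3}
$$

where $\eta_j$ is a linear combination of $\varphi_0^{(k)}-Va^{(k)}$ and the $\varphi_l^{(k-l)}$ with $1\le l\le j$.

If $k\ge3$, $\|a\|_{k-1}\le R$ and $j<k$, then

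$$
\|y_j\|_{k-j}\le C_R,\qquad \|\eta_j\|_1\le C_R(1+\|a\|_k). \tag{4}
$$

The first bound is the preceding induction at level $k-1$. Since $\varphi_0$ is affine in $a$, Leibniz's rule bounds $\|\varphi_0\|_k$ and $\|\varphi_0^{(k)}-Va^{(k)}\|_1$ by $C_R(1+\|a\|_k)$. Equation 2 gives the same bound for $\|y_j\|_{k+1-j}$. Moser's composition inequality, $\|G(\cdot,w)\|_s\le C(\|w\|_\infty)(1+\|w\|_s)$ for smooth $G$, then gives it for $\|\varphi_j\|_{k+1-j}$ with $1\le j<k$.

### A.2 The remainder

Let $B_k$ be the Bernoulli polynomial and put $\theta(s)=1-\{Ms\}$. For $g\in L^2$, with Fourier coefficients $\hat g$, define

$$
(\mathcal T_kg)_M=-M^{-k}\int_0^1\frac{B_k(\theta(s))}{k!}\,g(s)\,ds=\sum_{j\ne0}\frac{\hat g(jM)}{(2\pi ijM)^k}.
$$

Let $\ell^2_k$ have squared norm $\sum_MM^{2k}|r_M|^2$. For $k\ge2$, Minkowski's inequality gives $\|\mathcal T_kg\|_{\ell_k^2}\le2\zeta(k)(2\pi)^{-k}\|g\|_0$.

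Let $Y_k$ be the Hilbert space of $\mathbb R^n$-valued sequences $\sum_{j\le k}c_jM^{-j}+r_M$ with $r\in\ell^2_k$, indexed by $M\ge M_0$. The coordinates $(c,r)$ are unique. An expandable sequence belongs to every $Y_k$.

**Lemma 5.** *Let $k\ge3$, $a\in H^k$ and $\|a\|_{k-1}\le R$. Then*

$$
F_M(a)=\sum_{j\le k}c_j(a)M^{-j}+\mathcal T_k(Ka^{(k)})_M+\rho_M(a),\qquad |\rho_M(a)|\le\frac{C_R(1+\|a\|_k)}{M^{k+1}}. \tag{5}
$$

*The map $F=(F_M):H^k\to Y_k$ is $C^1$, and $DF(a)$ differs from $v\mapsto(0,\mathcal T_k(Kv^{(k)}))$ by a compact operator.*

*Proof.* Put $\tilde y=\sum_{j<k}h^jy_j$, and let $C_a$ denote any bound of the form $C_R(1+\|a\|_k)$. Expand

$$
\tau_\nu=\tilde y(u_{\nu+1})-\tilde y(u_\nu)-hf_a(u_\nu,\tilde y(u_\nu))
$$

by Taylor's formula with integral remainder. Equation 2 cancels the powers $h,\dots,h^k$. Since $\|N_k\|_1\le C_R$,

$$
\tau_\nu=h^k\int_{u_\nu}^{u_{\nu+1}}\Big[\sum_{j<k}\frac{\theta^{k-j}}{(k-j)!}\,y_j^{(k+1-j)}-N_k\Big]ds+\tau_\nu',\qquad\sum_\nu|\tau'_\nu|\le C_Rh^{k+1}.
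$$

In particular, $\sum_\nu|\tau_\nu|\le C_ah^k$. Replacing each power of $\theta$ by its mean turns the bracket into $Ay_k-y_k'$, by Equation 2. By Equation 3, the rest of the bracket is $B_k(\theta)Va^{(k)}/k!$ plus products of the $\eta_j$ with mean-zero polynomials in $\theta$. Integration by parts and Equation 4 bound the integrals of these products against $J$ by $C_ah$.

Both $X_\nu$ and $\tilde y(u_\nu)$ lie within $C_Rh$ of $y_0(u_\nu)$. Their difference therefore obeys

$$
e_{\nu+1}=(I+hA_\nu)e_\nu-\tau_\nu,\qquad e_0=0,
$$

where $A_\nu=A(u_\nu)+O_R(h)$ is bounded uniformly in $z$. Products of these factors equal $J+O_R(h)$. Since $\int_0^1J(y_k'-Ay_k)=y_k(1)$,

$$
e_M=h^ky_k(1)-h^k\int_0^1\frac{B_k(\theta)}{k!}JVa^{(k)}\,ds+O(C_ah^{k+1}).
$$

Substitution into $\psi(X_M)=\psi(\tilde y(1))+[\nabla\psi(y_0(1))+O_R(h)]e_M$ proves Equation 5.

Now apply the same calculation to the variational system

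$$
x'=f_a(u,x),\qquad w'=\nabla f_a(u,x)w+V(u,x)v,\qquad w(0)=0,
$$

with control $(a,v)$ and feature $\nabla\psi(x)w$. Its Jacobian is block triangular with bounded diagonal blocks, so its propagators remain polynomially bounded in $z$. Its Euler output is $DF_M(a)v$, its coefficients are $Dc_j(a)v$, and its oscillatory term is $\mathcal T_k(Kv^{(k)}+(DK\,v)a^{(k)})$. Hence $|D\rho_M(a)v|\le CM^{-k-1}\|v\|_k$, locally uniformly in $a$.

Consequently, $\rho:H^k\to\ell^2_k$ and its derivative are locally uniform limits of their truncations to finitely many $M$. So $\rho$ is $C^1$ with compact derivative. The term $(DK\,v)a^{(k)}$ factors through the compact inclusion $H^k\subset H^1$, and the $Dc_j$ have finite rank. ∎

### A.3 Möbius inversion

Extend $r\in\ell^2_k$ by zero for $M<M_0$. With $\mu$ the Möbius function, define

$$
(\mathcal Mr)(u)=\sum_{l\ge1}\alpha_l\cos(2\pi lu),\qquad \alpha_l=\sum_{j\ge1}\mu(j)\,r_{jl}.
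$$

Then $\sum_j\alpha_{jM}=r_M$, and Minkowski's inequality gives $\|(\mathcal Mr)^{(k)}\|_0\le(2\pi)^k\zeta(k)\|r\|_{\ell^2_k}$. Since $2\zeta(3)^2<3$, every $k\ge3$ and every bounded matrix function $E$ satisfy

$$
\mathcal T_k\big((\mathcal Mr)^{(k)}\big)=r,\qquad\big\|\mathcal T_k\big(E(\mathcal Mr)^{(k)}\big)\big\|_{\ell^2_k}\le3\|E\|_\infty\|r\|_{\ell^2_k}. \tag{6}
$$

For smooth $\Pi:[0,1]\to\mathbb R^{m\times n}$, put $Q_0(c,r)=\Pi\mathcal Mr$. Lemma 5 and Leibniz's rule give, on $Y_k$,

$$
DF(a)Q_0=I+\mathcal E+\mathcal C,\qquad\|\mathcal E\|\le3\|K\Pi-I\|_\infty,\qquad\mathcal C\text{ compact}. \tag{7}
$$

### A.4 Endpoint derivatives control two orders at a time

Put $\partial_ka=(a^{(k)}(0),a^{(k)}(1))$ and $\hat H^k=H^k\times\mathbb R^{2m}$. Throughout, $\chi$ is a smooth compactly supported cutoff with $0\le\chi\le1$ that equals one near zero. The functions $u^k\chi(u/\delta)$ tend to zero in $H^k$ as $\delta\to0$. Hence $a\mapsto(a,\partial_ka)$ embeds the smooth controls densely in $\hat H^k$.

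For smooth $a$, define $K_0=K,K_1,\dots$ by the formal identity

$$
\sum_lh^lK_l(u)=\mathbb E\Big[\nabla\psi(y(1))\,\partial_zy(1)\,\partial_zy(u)^{-1}\big(I+h\nabla f_a(u,y(u))\big)^{-1}V(u,y(u))\Big]. \tag{8}
$$

Define the endpoint matrix

$$
\Lambda(\xi_0,\xi_1)=\big(K(1)\xi_1-K(0)\xi_0,\;K_1(1)\xi_1-K_1(0)\xi_0\big).
$$

Integrating $y_1'=Ay_1-\varphi_0'/2$ by parts gives Euler's leading defect:

$$
L_{\rm E}:=y_1(1)=-\tfrac12\Big[f_a(1,y_0(1))-J(0)f_a(0,z)+\int_0^1JAf_a\,du\Big]. \tag{9}
$$

No derivative of $a$ occurs here. Thus $(c_0,c_1)$ extends to a $C^1$ map on $\hat H^0$, where the endpoint values of $a$ are independent variables. Likewise $L_{\rm E}\in L^2$, $K\in C^0$ and $\Lambda$ extend continuously to $\hat H^0$.

**Lemma 6.** *For odd $k\ge1$, there is a $C^1$ map $\Gamma_k:H^k\to\mathbb R^{2n}$ such that, for $a\in H^{k+2}$,*

$$
(c_{k+1},c_{k+2})(a)=\Gamma_k(a)+b_{k+1}\Lambda(a)\,\partial_ka .
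$$

*The right side defines a $C^1$ map on $\hat H^k$.*

*Proof.* Call a function *simple* if it has the form $\alpha(u)+\alpha_*(u)a^{(k)}(u)+\alpha_0(u)a^{(k)}(0)$, where the three coefficients lie in $H^1$ and depend smoothly on $a\in H^k$. Simple functions are preserved by multiplication by such coefficients, by evaluation at zero, and by integration from zero. By variation of constants, the solution of $w=\int_0^uAw+g$ is simple whenever $g$ is.

Equation 2 integrates to

$$
y_j=\int_0^u(Ay_j+N_j)+\sum_{i=1}^jb_i\big[\varphi_{j-i}^{(i-1)}\big]_0^u .
$$

For $j=k+1$, the brackets contain $\varphi_l^{(k-l)}$ with $0\le l\le k$, and these are simple. Hence $y_{k+1}$ and $\varphi_{k+1}$ are simple.

For $j=k+2$, the term $\varphi_0^{(k+1)}$ is absent because $b_{k+2}=0$. The other brackets contain $\varphi_{k+1}$ and $\varphi_l^{(k+1-l)}$ with $1\le l\le k$. The latter are simple by the chain rule and Equation 3. Also, $N_{k+2}$ is affine in $y_{k+1}$. Hence $y_{k+2}$ is simple.

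Since $c_{k+1}$ and $c_{k+2}$ are affine in $y_{k+1}(1)$ and $y_{k+2}(1)$, we obtain $(c_{k+1},c_{k+2})=\Gamma_k(a)+\Lambda_k(a)\partial_ka$, with $\Gamma_k$ and $\Lambda_k$ smooth on $H^k$.

It remains to identify $\Lambda_k$. For smooth $a$ and $v$, the chain rule gives

$$
DF_M(a)v=h\sum_{\nu<M}\mathbb E\Big[\nabla\psi(X_M)\frac{\partial X_M}{\partial X_{\nu+1}}V(u_\nu,X_\nu)\Big]v(u_\nu).
$$

The series $y$ and $\partial_zy$ are the classical global expansions of $X_\nu$ and $\partial_zX_\nu$, uniformly in $\nu$. The weight therefore has the expansion in Equation 8. The Euler–Maclaurin formula yields

$$
Dc_j(a)v=\int_0^1K_jv+\sum_{i=1}^jb_i\big[(K_{j-i}v)^{(i-1)}\big]_0^1 .
$$

Take $j=k+1$ and $j=k+2$, and let $v\to0$ in $H^k$ with $\partial_kv$ fixed. This gives $\Lambda_k=b_{k+1}\Lambda$ for smooth $a$, and then on $H^k$ by continuity. ∎

## B Realizing All Large Budgets

**Proposition 7.** *Let $(\gamma_M)$ be expandable. Suppose that the following hold at some point $(0,\xi)\in\hat H^0$.*

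- *(C1) $(c_0,c_1)=(\gamma^{[0]},\gamma^{[1]})$ and $L_{\rm E}\ne0$.*
- *(C2) $K(u)$ has rank $n$ for every $u$, and $\Lambda$ has rank $2n$.*
- *(C3) $\kappa:=\mathbb E\big[\nabla\psi_1(y_0(1))\,J\,(\nabla V_1)^2V_1\big]\ne0$ at some time $u_*\in(0,1)$.*

*Then there is a smooth control $a$, of arbitrarily small $L^2$ norm, with $F_M(a)=\gamma_M$ for all large $M$ and*

$$
D_{\rm E}\asymp M^{-1},\qquad D_{\rm H}\asymp M^{-2},\qquad|P_{\rm H}^M\psi_1-\gamma^{[0]}_1|\asymp M^{-2}.
$$

We use the following consequence of the implicit function theorem and density. Let $G:\hat H^k\to\mathbb R^N$ be $C^1$ with surjective derivative at $x_*$. Then there is a finite-dimensional space of smooth controls containing, for every $x$ near $x_*$, a *correction* $e(x)$ with $G(x+e(x))=G(x_*)$. The correction is continuous in $x$ and vanishes at $x_*$.

### B.1 Orders zero and one, and Heun's defect

The derivative of $(c_0,c_1)$ at $(0,\xi)$ is surjective. Indeed, $v\mapsto\int Kv$ is onto, while the endpoint value $\xi_1$ leaves $c_0$ unchanged and enters $c_1$ through $-K(1)/2$. Put

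$$
a_\delta=\chi(u/\delta)\xi_0+\chi((1-u)/\delta)\xi_1,\qquad\sigma=-\tau\chi\big(\tau^{5/2}(u-u_*)\big).
$$

As $\tau\to\infty$, we have $\int\sigma^2\to0$ and $\int\sigma^3\to-\infty$. For small $\delta$ and large $\tau$, a small correction $e$ makes

$$
a=a_\delta+(\sigma,0,\dots,0)+e \tag{10}
$$

satisfy (C1) and (C2).

For a smooth control, Heun's endpoint is $y_0(1)+4M^{-2}y_{\rm H}(1)+O(M^{-3})$, where

$$
y_{\rm H}'=Ay_{\rm H}+\tfrac1{12}y_0'''-\tfrac14Ay_0'',\qquad y_{\rm H}(0)=0 .
$$

This is the standard global expansion, with Heun's local defect as forcing (compare Anonymous, 2026, Eq. 61). Subtracting Equation 2 for $y_2$ gives

$$
y_{\rm H}(1)-y_2(1)=\int_0^1J\Big[-\tfrac14A\varphi_0'-\tfrac12\nabla^2f_a(y_1,y_1)+\tfrac12(Ay_1)'\Big]du. \tag{11}
$$

Consequently, $\Delta(a):=\mathbb E[\nabla\psi_1(y_0(1))\,y_{\rm H}(1)]-(c_2(a))_1$ is continuous in the $H^1$ norm.

Fix $\delta$ and let $\tau\to\infty$. Write $U=V_1$, $\alpha=J(\nabla U)^2U$ and $\tilde\alpha=J\nabla^2U(U,U)$. We have $\varphi_0=\sigma U+O(1)$ and $A=\sigma\nabla U+O(1)$. Equation 9 applied on $[0,u]$ gives $y_1=-\sigma U/2+O(1)$. Using $J'=-JA$ and integrating the derivatives of $\sigma$ by parts, we find, up to bounded terms,

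$$
\int JA\varphi_0'=\int\sigma^3\big(\alpha-\tfrac12\tilde\alpha\big),\qquad\int J\nabla^2f_a(y_1,y_1)=\tfrac14\int\sigma^3\tilde\alpha,\qquad\int J(Ay_1)'=-\tfrac12\int\sigma^3\alpha .
$$

Equation 11 therefore equals $-\frac12\int\sigma^3\alpha+O(1)$. Thus

$$
\Delta=-\tfrac12(\kappa_\delta+o(1))\int\sigma^3+O(1),
$$

where $\kappa_\delta\to\kappa$ as $\delta\to0$. Choose $\delta$ small and then $\tau$ large, so that $\Delta\ne-\gamma_1^{[2]}$.

All later changes will be arbitrarily small in $H^1$. They preserve (C2), $L_{\rm E}\ne0$ and this inequality. Once the final smooth control has $c_2=\gamma^{[2]}$, Heun's leading coefficient in $\psi_1$ is nonzero, and hence so is $y_{\rm H}(1)$. This gives the three order statements.

### B.2 An exact solution in $H^3$

By Lemma 6 with $k=1$ and (C2), there is $\xi'$ such that $(a,\xi')\in\hat H^1$ has $c_j=\gamma^{[j]}$ for $j\le3$. The derivative of $(c_0,\dots,c_3)$ there is block triangular and surjective. Approximation and correction give a smooth control, again called $a$, with the same two properties.

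Work in $Y_3$ indexed by all $M\ge1$. Let $S$ be a right inverse of $D(c_0,\dots,c_3)(a)$ whose values are smooth controls. Take $\Pi=K^\top(KK^\top)^{-1}$ and $Q(c,r)=Sc+\Pi\mathcal Mr$. By Equation 7, $DF(a)Q=I+\mathcal C$, where $\mathcal C$ is compact and its block from $c$ to $c$ is zero.

Let $\mathsf P$ be the projection that sets $r_M=0$ for $M<M_0$. As $M_0\to\infty$, the tail projections on $\ell^2_3$ tend strongly to zero. Compactness gives $\|\mathsf P\mathcal C\mathsf P\|\to0$, and also $\mathsf P(F(a)-\gamma)\to0$.

Fix any sufficiently small radius. For large $M_0$, the map

$$
w\longmapsto w-\mathsf P\big(F(a+Qw)-\gamma\big)
$$

is a contraction of the ball of that radius in the range of $\mathsf P$. At its fixed point, $F_M(a+Qw)=\gamma_M$ for all $M\ge M_0$, and $\mathsf P\,DF\,Q$ is invertible on the range of $\mathsf P$.

From now on $M_0$ is fixed, and sequences are indexed by $M\ge M_0$.

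### B.3 Gaining smoothness without raising the threshold

Call $a\in H^k$ a *$k$-solution* if $F(a)=\gamma$, the derivative $DF(a):H^k\to Y_k$ is onto, and (C2) holds. We have just constructed a $3$-solution.

**Lemma 8.** *For odd $k\ge3$, every $k$-solution is an $H^k$ limit of $(k+2)$-solutions.*

*Proof.* **Extended map.** Let $\hat Y$ have coordinates $(c_0,\dots,c_{k+2},r)$ with $r\in\ell^2_k$, so that $Y_{k+2}\subset\hat Y$. Define $\hat F:\hat H^k\to\hat Y$ by taking the last two coefficients from Lemma 6 and setting $r_M=F_M-\sum_{j\le k+2}c_jM^{-j}$. This map is $C^1$ and agrees with $F$ on $H^{k+2}$. Since $\Lambda$ is onto, some $\xi$ satisfies $\hat F(a,\xi)=\gamma$, and $D\hat F(a,\xi)$ is onto.

**Approximate inverse.** Choose a smooth $\Pi$ with $\|K\Pi-I\|_\infty\le\frac1{24}$. Because $k$ is odd, the $k$th derivatives of the functions $\cos(2\pi lu)$ vanish at $0$ and $1$. Thus $|\partial_k(\Pi\mathcal Mr)|\le C\|r\|_{\ell^2_k}$ for finitely supported $r$, and $Q_0$ extends boundedly from $\hat Y$ to $\hat H^k$.

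As in Equation 7, $D\hat F\,Q_0=I+\mathcal E+\mathcal C$ with $\|\mathcal E\|\le\frac18$. Let $S$ be a bounded right inverse of $D\hat F$. Approximate the compact operator $S\mathcal C$ in norm by a finite-rank operator $S'$ whose values are smooth controls. Then $Q=Q_0-S'$ satisfies $\|D\hat F\,Q-I\|\le\frac14$. It also maps $Y_{k+2}$ boundedly into $H^{k+2}$.

**Finitely many budgets.** Take an arbitrarily small closed ball $\mathcal B\subset\hat Y$ about zero, and then a smooth $a_\circ$ sufficiently close to $(a,\xi)$ in $\hat H^k$. Throughout $a_\circ+Q\mathcal B$, condition (C2) holds and

$$
\|D\hat F\,Q-I\|\le\tfrac12,\qquad\|K\Pi-I\|_\infty\le\tfrac1{12}.
$$

We may also assume that $\|\hat F(a_\circ)-\gamma\|$ is at most half the radius of $\mathcal B$.

Let $\mathsf P_N$ set $r_M=0$ for $M>N$. For every $N$, the map $w\mapsto\mathsf P_N(w-\hat F(a_\circ+Qw)+\gamma)$ is a contraction of $\mathcal B$. Its fixed point $w^N=(c^N,r^N)$ gives a smooth control $a^N=a_\circ+Qw^N$ with

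$$
c_j(a^N)=\gamma^{[j]}\quad(j\le k+2),\qquad F_M(a^N)=\gamma_M\quad(M_0\le M\le N). \tag{12}
$$

The difference $a^N-\Pi\mathcal Mr^N$ stays bounded in a fixed finite-dimensional space of smooth controls.

**A bound independent of $N$.** Take $l=k+1$, and then $l=k+2$. Inductively, $r^N$ is bounded in $\ell^2_{l-1}$, so $a^N$ is bounded in $H^{l-1}$. Hence $(a^N)^{(l)}-\Pi(\mathcal Mr^N)^{(l)}$ is bounded in $L^2$. Equations 5, 6 and 12 at level $l$ give, for $M_0\le M\le N$,

$$
r^N_M=-\mathcal T_l\big((K\Pi-I)(\mathcal Mr^N)^{(l)}\big)_M-\rho_M(a^N)+s_M^N,
$$

where $s^N$ is bounded in $\ell^2_l$ and $|\rho_M(a^N)|\le C(1+\|r^N\|_{\ell^2_l})M^{-l-1}$.

Use this identity for $M>L$, and the $\ell^2_k$ bound for $M\le L$. Since $\sum_{M>L}M^{-2}\le1/L$,

$$
\|r^N\|_{\ell^2_l}\le C_L+\big(\tfrac14+CL^{-1/2}\big)\|r^N\|_{\ell^2_l}.
$$

Neither constant depends on $N$, and $C$ does not depend on $L$. The norm is finite because $r^N$ has finite support. Choosing $L$ large therefore bounds it uniformly in $N$.

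**Limit.** A subsequence of $w^N$ converges weakly in $Y_{k+2}$ to some $w\in\mathcal B$. The controls converge uniformly to $\tilde a=a_\circ+Qw\in H^{k+2}$, so Equation 12 gives $F(\tilde a)=\gamma$.

By Equation 7, $DF(\tilde a)Q$ acts on $Y_{k+2}$ as an invertible operator plus a compact one. It is injective, being a restriction of the invertible operator $D\hat F(\tilde a)Q$. The Fredholm alternative makes it onto. Thus $\tilde a$ is a $(k+2)$-solution, and it is as close to $a$ in $H^k$ as desired. ∎

Apply Lemma 8 for $k=3,5,7,\dots$, with successive $H^k$ distances at most $2^{-k}\varepsilon'$, where $\varepsilon'>0$ is arbitrarily small. The controls are eventually Cauchy in every $H^k$, so their limit is smooth. Each equation $F_M=\gamma_M$ with $M\ge M_0$ passes to the limit. This proves Proposition 7. ∎

## C Proof of Theorem 1

Take coordinates in which $\Sigma=\operatorname{diag}(\lambda_i)$. The exact field is $\operatorname{diag}(q_i^\star(u))x$, where $q_i^\star=\beta T(1-1/v_i)<\beta T$ and $v_i(u)$ is the $i$th marginal variance.

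**Base field.** Cut off the $q_i^\star$ near a short interior interval $[u_-,u_+]$ and add uniformly small bumps. This gives smooth functions $q_i<\beta T$, arbitrarily $L^2$-close to $q_i^\star$, that vanish on $[u_-,u_+]$ and satisfy

$$
\int_0^1q_i=\int_0^1q_i^\star,\qquad s_i:=\int_0^1q_i^2>0,\qquad\int_{u_+}^1(q_1-q_2)\ne0 .
$$

Let $g\ne0$ be a small smooth function supported in $(u_-,u_+)$ with $\int g=0$. Let $E$ be the orthogonal projection onto the line through $e_1+e_2$. Put

$$
\bar f=\bar A(u)x,\qquad\bar A=\operatorname{diag}(q_i)+gE.
$$

The flow across $[u_-,u_+]$ is the identity, so the final covariance is $\Sigma$.

Use the features $\psi=(x_ix_j)_{i\le j}$ with $\psi_1=x_1^2$. Use the control fields $V_i=G_ix$, where the $G_i$ form a basis of the symmetric matrices and $G_1=I$. Set $\gamma_M=\Sigma_M$.

**Condition (C1).** Choose $\xi$ so that the endpoint fields are $0$ at $u=0$ and $A_*x$ at $u=1$, with $A_*$ symmetric. Equation 9 gives $L_{\rm E}=Ly_0(1)$, where

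$$
L=-\tfrac12(A_*+N),\qquad N=\int_0^1J\bar A^2J^{-1}du=\operatorname{diag}(s_i)+\|g\|_0^2\,J(u_+)EJ(u_+)^{-1}.
$$

Let $A_*$ be the symmetric solution of the Lyapunov equation $A_*\Sigma+\Sigma A_*=-(N\Sigma+\Sigma N^\top)$. Then $c_1=L\Sigma+\Sigma L^\top=0$. The first two entries of the diagonal matrix $J(u_+)$ differ, so $N$ is not symmetric. Hence $L\ne0$.

**Conditions (C2) and (C3).** Let $C_u\succ0$ be the covariance of $y_0(u)$. Then $K(u)G=J(GC_u+C_uG)J^\top$ is bijective on symmetric matrices.

In the limit $g=0$, we have $L=0$ and $A_*=-\operatorname{diag}(s_i)$. Equation 8 then gives

$$
K_1(0)=0,\qquad(K_1(1)G)_{ij}=(s_i\lambda_j+s_j\lambda_i)G_{ij}.
$$

So $\Lambda$ is invertible, and it remains invertible for small $g$. Finally, $V_1=x$ gives $\kappa=2\lambda_1\ne0$.

**Conclusion.** Proposition 7 gives a smooth field $A(u)x$, with $A$ symmetric and $\mathcal L$ arbitrarily small. Euler's output is a centered Gaussian with covariance $\Sigma_M$ for $M\ge M_0$. Since $P_\theta=P^\star$,

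$$
\big|(P^M_{\rm H}\psi_1)^{1/2}-\lambda_1^{1/2}\big|\le W_2(P_{\rm H}^M,P^\star)\le D_{\rm H}.
$$

Both bounds have exact order $M^{-2}$.

By Equation 10, $A(u)$ is a convex combination of $\bar A(u)$, $0$ and $A_*$, plus the term $\sigma I\preceq0$, plus a uniformly small matrix. Thus $A\prec\beta TI$, and $S_{T(1-u)}=I-A(u)/(\beta T)$ is positive definite. ∎

## D Proofs of Theorem 2 and Corollary 3

Necessity follows from Equation 5 with $a=0$ and $\bar f$ the given field. For sufficiency, let $\bar f$ be the exact field and let $p$ be the target density. We choose finitely many gradient control fields satisfying (C1)–(C3).

Put $g_i=\operatorname{div}(p\nabla\psi_i)$. These functions are linearly independent. Indeed, suppose that $\operatorname{div}(p\nabla\phi)=0$ for a linear combination $\phi$ of the features. Testing against $\chi(x/R)\phi$ and letting $R\to\infty$ gives $\int p|\nabla\phi|^2=0$, so the combination is trivial.

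**Rank of $K$.** Let $\psi_i^u$ be $\psi_i$ composed with the exact flow from time $u$ to time $1$. Include the control fields $\nabla(\chi(x/R)\psi_i^u)$. As $R\to\infty$, their block of $K(u)$ converges uniformly in $u$ to the Gram matrix $\mathbb E[\nabla\psi_i^u\cdot\nabla\psi_j^u]$. This matrix is continuous in $u$ and positive definite. Fix $R$ large.

**Condition (C3).** Consider $U=x+w+s\nabla\eta$, with $w\in\mathbb R^d$, $s\in\mathbb R$ and $\eta\in C_c^\infty$. At $u=1$, the quantity $\kappa=\int p\,\nabla\psi_1\cdot(\nabla U)^2U$ is a polynomial in $(s,w)$. Its part bilinear in $s$ and $w$ is $-2s\int g_1\partial_w\eta$.

If this vanished for all $w$ and $\eta$, then $g_1$ would be constant. Being the divergence of an integrable field, it would be zero, contradicting independence. So some $U$ has $\kappa\ne0$ at $u=1$, and hence at a nearby interior time. Take $V_1=U$.

**The endpoint field.** Leave the initial value of the field unchanged. Set the final value to $f_1=\bar f(1,\cdot)+\nabla\omega$ with $\omega\in C_c^\infty$, and include $\nabla\omega$ among the control fields. By Equation 9, $L_{\rm E}=\ell(y_0(1))$, where $\ell=\ell^\star-\frac12\nabla\omega$ and $\ell^\star$ is independent of $\omega$. Thus

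$$
c_1=c_1^\star+\tfrac12\int\omega\,g .
$$

Choose $\omega_0$ for which $c_1=\gamma^{[1]}$.

For a control field $\nabla\eta$ with $\eta\in C_c^\infty$, Equation 8 and integration by parts show that the corresponding columns of $K(1)$ and $K_1(1)$ are $-\int\eta g$ and $\int\eta\tilde g$, where

$$
\tilde g_i=\operatorname{div}\big(\operatorname{div}(p\ell)\nabla\psi_i+p\,\nabla f_1\nabla\psi_i\big).
$$

It therefore suffices to make the $2n$ functions $g_i,\tilde g_i$ linearly independent. Adding $2n$ suitable fields $\nabla\eta$ then makes $\Lambda$ onto.

The function $\tilde g_i$ is affine in the derivatives of $\omega$ up to order three. Its third-order part is $\frac12p\,\nabla\Delta\omega\cdot\nabla\psi_i$. Choose points $x_1,\dots,x_n$ with $\det(g_i(x_j))\ne0$. Choose further distinct points $x_j'$ and vectors $w_j$ with $\det(w_j\cdot\nabla\psi_i(x_j'))\ne0$. Both choices are possible by linear independence and continuity.

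Choose $\omega_1\in C_c^\infty$ that vanishes near each $x_j$, has zero derivatives through order two at each $x_j'$, and satisfies $\nabla\Delta\omega_1(x_j')=w_j$. By adding bumps away from these points, also arrange that $\int\omega_1g=0$.

For $\omega=\omega_0+s\omega_1$, the value of $c_1$ is unchanged. The determinant of the evaluations of $(g,\tilde g)$ at the $2n$ points is a polynomial in $s$. Its $s^n$ coefficient is a nonzero multiple of the product of the two determinants above. So, for all but finitely many $s$, the $2n$ functions are independent and $\ell\ne0$.

Proposition 7 now applies. Since $\mathcal L\le C\|a\|_0^2$, Theorem 2 follows. ∎

For Corollary 3, let $\psi$ be a basis, modulo constants, of the polynomials of degree at most three in $\Psi$. Take $\psi_1$ to be a nonconstant coordinate of $\Psi$, and take $\gamma_M=P^\star\psi$. Both metrics vanish when these moments agree. Each is at least a positive constant times the squared difference of the means of $\psi_1$. ∎

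## E Proof of Proposition 4

If $P_\theta\ne P^\star$, both target errors converge to $W_2(P_\theta,P^\star)>0$, and their ratio tends to one. Suppose instead that $P_\theta=P^\star$. Heun's target error is then at most $D_{\rm H}=O(M^{-2})$, so it suffices to bound Euler's below by $c/M$.

In the first case we use the monotonicity argument of Anonymous (2026, Appendix G.3). The continuous endpoint map is increasing, and so is Euler's for large $M$. The shared-$Z$ coupling is therefore optimal, and $W_2(P_{\rm E}^M,P^\star)=D_{\rm E}\asymp M^{-1}$.

In the second case, let $x_1$ be an eigencoordinate with variance $\lambda\ne1$, and take $\psi=x_1^2$. For the exact field, $q=\beta T(1-1/v)$ and $v'=2qv$. The variance $v$ runs from $v_T=1+(\lambda-1)e^{-2\beta T}$ to $\lambda\ne v_T$. Equation 9 gives

$$
c_1=-\lambda\Big(q(1)-q(0)+\int_0^1q^2\,du\Big)=-\frac{\lambda\beta T}2\int_{v_T}^{\lambda}\big(v^{-1}+v^{-2}\big)\,dv\ne0 .
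$$

Under the stated closeness assumption, $A$ and $J$ change by $O(\delta)$, while $y_0$ and the field along it change by $O(\delta(1+|z|))$. By Equation 9, $c_1$ changes by $O(\delta)$, and so it stays nonzero for small $\delta$. Consequently,

$$
W_2(P^M_{\rm E},P^\star)\ge\big|(P^M_{\rm E}\psi)^{1/2}-\lambda^{1/2}\big|\sim\frac{|c_1|}{2\sqrt\lambda\,M}.\qquad∎
$$
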